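# A SHORT PROOF OF THE LIU–NG VARIATIONAL PRINCIPLES FOR SET-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Ng proved two versions of Ekeland's principle for a cone-bounded set-valued function with closed epigraph, acting from a complete metric space to an ordered Banach space. The perturbation is a closed convex set of nonzero positive vectors subject to an angle condition, and the second version needs one of three further hypotheses. We prove both versions, in all three cases, by one short argument. Combined with a theorem of Bessaga and Pełczyński, it shows that the further hypotheses can be omitted when the target space contains no copy of $c_0$; in every other Banach space there is a counterexample.

**Key words.** Ekeland's variational principle, set-valued function, domination property, error bound

**AMS subject classifications.** 58E30, 49J53, 90C31

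**1. Introduction.** Let $f$ be lower semicontinuous (lsc) and bounded below on a complete metric space $(M,d)$, let $\gamma>0$, and let $f(x_0)$ be finite. Ekeland's principle [4] provides a point $\bar x$ with

$$f(\bar x)+\gamma d(x_0,\bar x)\le f(x_0),\qquad f(\bar x)<f(x)+\gamma d(x,\bar x)\quad\forall x\ne\bar x. \tag{1.1}$$

For vector-valued functions, Bednarczuk and Zagrodny [1] used a perturbation $d(\cdot,\cdot)H$, where $H$ is a bounded convex set of positive vectors. Liu and Ng [8, Theorems 3.4 and 3.5] treated set-valued functions and allowed $H$ to be unbounded. Their first theorem involves all constants $\gamma'<\gamma$. Their second reaches $\gamma$ itself if a positive functional controls the norm on $H$, if $H$ is bounded, or if the target space is reflexive. Related and more general principles are developed in [6, 7, 9, 10, 11] from abstract ordering theorems.

This note gives a direct proof of both theorems under their original assumptions, listed in Section 3. The difficulty is a passage to the limit: the approximating vectors may only be known to cluster weakly, while the sections of the epigraph need not be weakly closed. However, the translates of the ordering cone by these vectors form an increasing sequence. Their union is therefore a *convex* subset of the limiting section, and its weak closure stays in that section. With this observation, one lemma covers both theorems and all three cases. No scalarization is used and no ordering principle is quoted.

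The whole proof consists of Lemma 3.2 and Theorem 3.3; Remark 3.1 compares it with earlier work. In Section 4 we observe that the error bound theorem of [8] already follows from (1.1).

**2. Notation and Preliminary Facts.** Throughout, $(M,d)$ is a complete metric space, $Y$ is a real Banach space with closed unit ball $B_Y$, and $C\subset Y$ is a nontrivial closed convex cone with positive polar $C^+$. For $F:M\to2^Y$ put

$$E(x):=F(x)+C,\qquad \operatorname{dom}F:=\{x:F(x)\neq\emptyset\},\qquad \operatorname{epi}F:=\{(x,y):y\in E(x)\}.$$

Let $H\subset C$ be nonempty and convex. Convexity gives

$$aH+bH=(a+b)H\qquad(a,b\ge0). \tag{2.1}$$

Since $E(x)+C=E(x)$, it follows that

$$E(x)+bH\subset E(x)+aH\qquad(0\le a\le b). \tag{2.2}$$

We use two textbook facts: the weak and norm closures of a convex set coincide (Mazur), and a bounded sequence in a reflexive space has a weak cluster point.

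A partially ordered set $(A,\trianglelefteq)$ has the *domination property* if for every $x_0\in A$ there is a minimal element $\bar x$ with $\bar x\trianglelefteq x_0$.

**3. The Two Orders and Their Minimal Points.** The relations and assumptions below are those of [8].

DEFINITION 3.1. *For $\gamma>0$ and $x,x'\in\operatorname{dom}F$, write*

$$x'\preceq_\gamma x\iff F(x)\subset F(x')+\gamma d(x,x')H+C,$$

$$x'\precsim_\gamma x\iff x'\preceq_{\gamma'}x\ \text{ for all }\gamma'\in(0,\gamma).$$

Equivalently, $x'\preceq_\gamma x$ means $E(x)\subset E(x')+\gamma d(x,x')H$. Both relations are reflexive. They are transitive by (2.1), (2.2) and the triangle inequality.

The basic assumptions are:

(A1) $H\subset C\setminus\{0\}$ is nonempty, closed and convex, so that $\kappa:=d(0,H)>0$.

(A2) $\zeta:=\inf\{d(v,-C):v\in\overline{\operatorname{cone}}\,H,\ \|v\|=1\}>0$.

(A3) $F(M)\subset\eta B_Y+C$ for some $\eta>0$.

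(A4) $\operatorname{epi}F$ is closed in $M\times Y$.

The three alternative further hypotheses are:

(i) There are $y^*\in C^+$ of norm one and $\xi\in(0,1)$ with $\xi\|h\|\le\langle y^*,h\rangle$ for all $h\in H$.

(ii) $H$ is bounded.

(iii) $Y$ is reflexive.

We need only one estimate. Under (A1)–(A3), for $t\geq 0$,

$$v\in tH,\quad y-v\in E(x)\quad\Longrightarrow\quad \zeta\kappa t\le\zeta\|v\|\le\|y\|+\eta. \tag{3.1}$$

Indeed, $y-v=u+c$ with $\|u\|\le\eta$ and $c\in C$, so $\zeta\|v\|\le\|v+c\|=\|y-u\|$.

LEMMA 3.2. *Assume (A1)–(A4). Let $\gamma>0$ and $x_{n+1}\preceq_\gamma x_n$ for all $n\ge0$. Then $\{x_n\}$ converges to some $\bar x\in\operatorname{dom}F$ with $\bar x\precsim_\gamma x_0$. If one of (i)–(iii) holds, then $\bar x\preceq_\gamma x_0$.*

*Proof.* Put $t_n:=\gamma\sum_{i<n}d(x_i,x_{i+1})$, and let $y\in E(x_0)$ be arbitrary. By the definition of $\preceq_\gamma$, we can successively choose $v_i\in\gamma d(x_i,x_{i+1})H$ so that

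$$y-s_n\in E(x_n),\qquad\text{where } s_n:=\sum_{i<n}v_i\in t_nH.$$

By (3.1), both $\{s_n\}$ and $\{t_n\}$ are bounded. Hence $t_n\uparrow t<\infty$, and $\{x_n\}$ converges to a point $\bar x$ with $\gamma d(x_0,\bar x)\le t$. The sets $E(x_n)$ increase by (2.2), so they all lie in $E(\bar x)$ by (A4). Thus $\bar x\in\operatorname{dom}F$ and

$$K:=\bigcup_{n\ge0}\,(y-s_n+C)\subset E(\bar x). \tag{3.2}$$

In particular $y\in E(\bar x)+t_nH$ for all $n$. If $0<\gamma'<\gamma$, then $\gamma'd(x_0,\bar x)\le t_n$ for large $n$. So (2.2) gives $\bar x\precsim_\gamma x_0$.

Under each of (i)–(iii), the bounded sequence $\{s_n\}$ has a weak cluster point $s$. This is immediate under (iii). In the other two cases $\sum v_i$ converges absolutely, because $\sum_{i<n}\|v_i\|$ is at most $\xi^{-1}\|s_n\|$ under (i) and at most $t\sup_H\|\cdot\|$ under (ii).

Since $s_{n+1}-s_n\in C$, the union (3.2) is increasing, so $K$ is convex. By Mazur's theorem and (A4),

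$$y-s\in\operatorname{cl}K\subset E(\bar x).$$

For a fixed $h\in H$, the points $s_n+(t-t_n)h$ lie in the closed convex set $tH$ and also cluster weakly at $s$. Hence $s\in tH$, and

$$y\in E(\bar x)+tH\subset E(\bar x)+\gamma d(x_0,\bar x)H.$$

As $y\in E(x_0)$ was arbitrary, $\bar x\preceq_\gamma x_0$. □

Parts (a) and (b) of the next result are Theorems 3.4 and 3.5 of [8].

THEOREM 3.3 (Liu–Ng). *Assume (A1)–(A4) and let $\gamma>0$. Then $\precsim_\gamma$ and $\preceq_\gamma$ are partial orders on $\operatorname{dom}F$, and the following hold.*

*(a) $(\operatorname{dom}F,\precsim_\gamma)$ has the domination property. That is, every $x_0\in\operatorname{dom}F$ admits $\bar x\in\operatorname{dom}F$ with*

$$F(x_0)\subset\bigcap_{0<\gamma'<\gamma}\big[F(\bar x)+\gamma'd(x_0,\bar x)H+C\big],$$

$$F(\bar x)\not\subset\bigcap_{0<\gamma'<\gamma}\big[F(x)+\gamma'd(x,\bar x)H+C\big]\qquad\forall x\in\operatorname{dom}F\setminus\{\bar x\}.$$

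*(b) If one of (i)–(iii) holds, then $(\operatorname{dom}F,\preceq_\gamma)$ has the domination property. That is, every $x_0\in\operatorname{dom}F$ admits $\bar x\in\operatorname{dom}F$ with*

$$F(x_0)\subset F(\bar x)+\gamma d(x_0,\bar x)H+C,$$

$$F(\bar x)\not\subset F(x)+\gamma d(x,\bar x)H+C\qquad\forall x\in\operatorname{dom}F\setminus\{\bar x\}.$$

*Proof.* A sequence that decreases for either relation is $\preceq_\theta$-decreasing for every $\theta\in(0,\gamma)$, and so converges by Lemma 3.2. Applied to $x,x',x,x',\dots$, this proves antisymmetry.

Let $\trianglelefteq$ denote $\precsim_\gamma$ in case (a) and $\preceq_\gamma$ in case (b). Starting from $x_0$, choose $x_{n+1}\trianglelefteq x_n$ with

$$2d(x_n,x_{n+1})\ge\min\{1,r_n\},\qquad r_n:=\sup\{d(x,x_n):x\trianglelefteq x_n\}. \tag{3.3}$$

Then $\{x_n\}$ converges to some $\bar x\in\operatorname{dom}F$, and so $r_n\to0$. Apply Lemma 3.2 to each tail of the sequence, with every constant $\theta\in(0,\gamma)$ in case (a) and with $\gamma$ in case (b). This gives $\bar x\trianglelefteq x_n$ for all $n\geq 0$. If $x\trianglelefteq\bar x$, then $x\trianglelefteq x_n$ for all $n$. Hence $d(x,x_n)\le r_n\to0$ and $x=\bar x$. □

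REMARK 3.1.

(a) Several ingredients come from Liu and Ng [8]: the estimate (3.1) is essentially their Lemma 2.1, and they also use the successive choice of vectors, the inclusion $E(x_n)\subset E(\bar x)$, absolute convergence under (i), and weak compactness with Mazur's theorem under (iii). The choice (3.3) of an almost farthest predecessor belongs to the tradition of Dancs, Hegedűs and Medvegyev [3] and Hamel and Tammer [5]. It appears in nearly this form in the second proof of Theorem 3.7 of Hamel and Zălinescu [6]. The alternating sequence is also a known device; cf. [5].

(b) The proof in [8] carries out the summation estimate three times: for antisymmetry, for the Cauchy property, and for the lower bound. It quotes the ordering theorem of [5] and has a separate limit argument for $\precsim_\gamma$. It then handles (i) by a Cauchy estimate for weighted averages, (ii) by a separation argument, and (iii) by an inductive construction of convex combinations. Here the summation is done once and the sums are never normalized. The inclusion (3.2) gives the lower bound for $\precsim_\gamma$ at once, and the convexity of $K$ gives it for $\preceq_\gamma$. Hypotheses (i)–(iii) serve only to supply a cluster point.

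(c) Tammer and Zălinescu [11], Khanh and Quy [7], Qiu [9, 10], and Hamel and Zălinescu [6] obtain principles with set perturbations by specializing general minimal element theorems. Series of elements of $H$ are a familiar tool in this literature as well. Qiu's route combines a pre-order principle with a monotone scalarization, while [6] is organized around the Brézis–Browder principle and orders on product spaces. The proof above needs none of this apparatus, but it does not aim at the generality of those papers.

Liu and Ng mention, without giving an example, that (i)–(iii) cannot simply be dropped. The proof above shows exactly in which spaces they can. For this supplement only, we use a theorem of Bessaga and Pełczyński [2]: if a Banach space $Y$ has no subspace isomorphic to $c_0$, and $\sum_i|\langle y^*,v_i\rangle|<\infty$ for every $y^*\in Y^*$, then $\sum_i v_i$ converges in norm. The result parallels the classical role of $c_0$ in the convergence of norm-bounded increasing sequences in Banach lattices.

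PROPOSITION 3.4. *For a Banach space $Y$ the following are equivalent.*

*(a) $Y$ has no subspace isomorphic to $c_0$.*

*(b) For all $M,C,H,F$ satisfying (A1)–(A4) and all $\gamma>0$, the set $(\operatorname{dom}F,\preceq_\gamma)$ has the domination property.*

*Proof.* Assume (a). In the proof of Lemma 3.2, let $v$ be the sum of any subfamily of $v_0,\dots,v_{n-1}$. Then $v\in aH$ for some $a\ge0$, and $y-v\in y-s_n+C\subset E(x_n)$. By (3.1), $\|v\|\le R:=(\|y\|+\eta)/\zeta$. Grouping terms by sign, we get

$$\sum_i|\langle y^*,v_i\rangle|\le2R\|y^*\|\qquad\forall y^*\in Y^*.$$

So $\{s_n\}$ converges, and the proofs of Lemma 3.2 and Theorem 3.3(b) go through unchanged.

For the converse it suffices to refute (b) for $Y=c_0$, since an isomorphic embedding preserves (A1)–(A4), up to the constants, and leaves the order on $\operatorname{dom}F$ unchanged. Let $C$ be the cone of nonnegative sequences in $c_0$, let $e_1,e_2,\dots$ be the unit vectors, and put

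$$\gamma:=1,\qquad H:=\Big\{h\in C:\sum_{i\ge1}2^{-i}h(i)=1\Big\},\qquad M:=\{0\}\cup\{2^{-n}:n\ge0\}\subset\mathbb R,$$

$$F(0):=B_Y,\qquad F(1):=\{0\},\qquad F(2^{-n}):=\{-(e_1+\dots+e_n)\}\quad(n\ge1).$$

Then (A1)–(A3) hold with $\zeta=\eta=1$. Every $E(x)$ is closed and lies in $E(0)=\{y:y(i)\ge-1\ \forall i\}$. As $0$ is the only nonisolated point of $M$, (A4) holds too.

Since $e_{n+1}\in2^{-n-1}H$, we have $2^{-n-1}\preceq_1 2^{-n}$, so no point $2^{-n}$ is minimal. The domination property would therefore force $0\preceq_1 1$, which gives $h\in H$ with $-h\in E(0)$. Then $h(i)\le1$ for all $i$, and the equation defining $H$ forces $h(i)=1$ for all $i$. This is impossible in $c_0$. □

**4. Error Bounds for Inequality Systems.** Let $f_1,\dots,f_n$ be proper lsc functions from a Banach space $X$ to $(-\infty,+\infty]$ whose domains have a common point. Put

$$g:=\sum_{i=1}^n(f_i)_+,\qquad S:=\{x:g(x)=0\},\qquad I_>(x):=\{i:f_i(x)>0\},$$

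where $a_+:=\max\{a,0\}$. In [8], a point $u\notin S$ has the *$\gamma$-descent property* if some $\hat u\ne u$ satisfies $I_>(\hat u)\subset I_>(u)$, $f_i(\hat u)\le f_i(u)$ for $i\in I_>(u)$, and

$$\gamma\|u-\hat u\|\le\sum_{i\in I_>(u)}\big(f_i(u)_+-f_i(\hat u)_+\big).$$

The terms with $i\notin I_>(u)$ would all be zero. So, when $g(u)<\infty$, this property implies

$$g(\hat u)+\gamma\|u-\hat u\|\le g(u). \tag{4.1}$$

The following statement therefore contains [8, Theorem 4.1]. Its proof uses only (1.1), which is Theorem 3.3(b) with $Y=\mathbb R$, $C=\mathbb R_+$, $H=\{1\}$ and $F(x)=\{f(x)\}\cap\mathbb R$.

THEOREM 4.1. *Let $\gamma,\tau_1>0$ and $W\subset X$. Suppose that $d(w,S)\le\tau_1g(w)$ for all $w\in W$, and that each $u\notin W\cup S$ with $g(u)<\infty$ satisfies (4.1) for some $\hat u\ne u$. Then*

$$d(x,S)\le\max\{\gamma^{-1},\tau_1\}\,g(x)\qquad\forall x\in X.$$

*Proof.* It suffices to consider $x_0$ with $g(x_0)<\infty$. Let $\bar x$ be given by (1.1) for the nonnegative lsc function $g$. The strict inequality in (1.1) rules out (4.1) at $u=\bar x$, so $\bar x\in W\cup S$. Thus $d(\bar x,S)\le\tau_1g(\bar x)$, and

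$$d(x_0,S)\le\|x_0-\bar x\|+d(\bar x,S)\le\gamma^{-1}\big(g(x_0)-g(\bar x)\big)+\tau_1g(\bar x)\le\max\{\gamma^{-1},\tau_1\}\,g(x_0).\qquad\square$$
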